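# THE PRICE OF TIES IN SEPARABLE AND NESTED OPTIMAL PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ points of $\mathbb R^d$ be partitioned so as to minimize a sum of costs, one for each part. Suppose that for every subset of the points and every choice of two part-sizes, *at least one* optimal 2-partition has parts with disjoint convex hulls. We show that for fixed $p$ and $d$ an optimal $p$-partition can then be found with $n^{O(\log n)}$ evaluations of the cost. For $p\ge3$ and $d\ge4$, we show that $n^{\Omega(\log n)}$ evaluations are necessary in the worst case, even with randomization. We also consider the weaker hypothesis that at least one optimal 2-partition is nested. Boros and Hwang asked whether this guarantees a nested optimal $p$-partition. It does not, already in the plane: of the $\binom p2$ pairs of parts, exactly $\lfloor p/2\rfloor$ can be guaranteed to be nested.

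**Key words.** clustering, nested partitions, separable partitions, sortability, query complexity

**AMS subject classifications.** 62H30, 05A18, 68Q17

## 1. Introduction.

Let $X$ be a set of $n$ distinct points in $\mathbb R^d$, and let $f$ be a real function on its nonempty subsets. We wish to divide $X$ into nonempty parts $\pi_1,\dots,\pi_p$ so as to minimize

$$F(\pi)=\sum_{i=1}^p f(\pi_i). \tag{1}$$

Following [4], we speak of a *$p$-partition* when the number of parts is prescribed, and of a *shape-partition* when their sizes are prescribed as well.

The usual way to avoid an exponential search is to prove that optimal partitions have some geometric property. Two sets are *separable* if their convex hulls are disjoint, and a partition is separable if its parts are pairwise separable (see [2, 10]). Such a partition is consecutive in the sense of [4]. The number of subsets of $X$ cut off by halfspaces is at most

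$$2\sum_{i=0}^d\binom{n-1}{i}\le 2n^d \tag{2}$$

(see [7]). Hence the number of separable $p$-partitions is at most

$$(2n^d)^{\binom p2}, \tag{3}$$

which is polynomial for fixed $d$ and $p$. Sharper counts are given in [1].

A weaker property is due to Boros and Hammer [3]. A set $B$ *penetrates* a set $A$ if some point of $B$ lies in the relative interior of $\operatorname{conv}(A)$. Two disjoint sets *cross* if each penetrates the other, and a partition is *nested* if no two of its parts cross.

Boros and Hwang [4, Theorems 2.3 and 2.4] reduce the study of such properties to two parts. If *every* optimal shape-partition into two parts has the property, then so does every optimal shape-partition into $p$ parts. They ask [4, §4, question (i)] whether, for nestedness, "every" can be replaced by "some" on both sides. The difficulty is caused by ties, since repairing one pair of parts at no cost may spoil another pair. On the line the answer is affirmative, by a result of Hwang, Rothblum, and Yao [12].

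Let us call $f$ *$k$-separable* (respectively, *$k$-nested*) on $X$ if, for every $Y\subseteq X$ and every shape for $Y$ with at most $k$ parts, at least one optimal shape-partition of $Y$ is separable (respectively, nested).

The closest earlier work is the theory of *sortability*, which asks whether repeated local repairs terminate [5]. It was extended to vectors by Hwang, Lee, Liu, and Rothblum [8]; see also Chang and Guo [6] and the books [9, 11]. The papers [6, 8] give examples in which disjointness of convex hulls and related properties fail to be sortable in certain senses. We therefore make no claim of novelty for the fact that local repairs can cycle. Our question is how much is lost when a finite additive cost satisfies the hypothesis on all subsets and for all sizes. We know of no earlier bounds of the following kind.

In §2 we show that for 2-separable costs it suffices to multiply the exponent in (3) by $O(\log n)$. For $p\ge3$ and $d\ge4$ this factor cannot be avoided, by any class of candidate partitions or by any algorithm that learns $f$ by evaluating it. No complexity assumption is used. In §3 we answer the question of Boros and Hwang negatively in the plane. Even a $(p-1)$-nested cost need not have a nested optimal $p$-partition, and a 2-nested cost guarantees $\lfloor p/2\rfloor$ noncrossing pairs of parts and no more. The costs in our examples are constructed for the purpose. They limit the general two-part principle and say nothing against the particular clustering criteria of [4].

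## 2. The main results.

We begin with the upper bound. The proof merges labels two at a time, as in the familiar construction of a synchronizing word for an automaton.

**THEOREM 2.1.** *Let $n\ge p\ge2$ and $T=\lceil\binom p2\ln(pn)\rceil$. For every set $X$ of $n$ points in $\mathbb R^d$ there is a list of at most $(2n^d)^T$ partitions which contains an optimal shape-partition for every shape with $p$ parts and every 2-separable $f$.*

*Proof.* We build a tree that does not depend on $f$. Each node assigns to every $x\in X$ a nonempty set $\Lambda_x\subseteq\{1,\dots,p\}$ of labels. At the root every point has all $p$ labels. Put $\Phi=\sum_x(|\Lambda_x|-1)$. A node with $\Phi=0$ is a leaf.

At any other node we have $\sum_x\binom{|\Lambda_x|}{2}\ge\Phi$, so we can fix a pair $\{i,j\}$ contained in at least $\Phi/\binom p2$ of the sets $\Lambda_x$. The node has one child for each $H\subseteq X$ cut off by a halfspace. In this child, whenever $\Lambda_x\cap\{i,j\}$ is nonempty, it is replaced by $\{i\}$ if $x\in H$ and by $\{j\}$ if $x\notin H$. The other labels are kept.

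Each step multiplies $\Phi$ by at most $1-1/\binom p2$, and initially $\Phi<pn$. So the depth is at most $T$, and by (2) there are at most $(2n^d)^T$ leaves. Our list consists of the partitions described by the leaves.

Fix $f$ and a shape. Say that $\pi$ *fits* a node if $x\in\pi_l$ always implies $l\in\Lambda_x$. Every optimal shape-partition fits the root. Suppose that an optimal $\pi$ fits a node whose chosen pair is $\{i,j\}$. Replace $\pi_i,\pi_j$ by a separable optimal partition of their union with the same sizes. The result is still optimal, and it fits the child given by a separating halfspace. Thus some optimal shape-partition fits a leaf. □

For the lower bounds it is convenient to ignore sizes at first. A *$j$-split* of a set is a sequence of $j$ disjoint, possibly empty sets whose union is that set. Given a set function $g$, a $j$-split is *$g$-optimal* if it minimizes the sum of the values of $g$. The *trace* of a partition on a set $Z$ is the split obtained by intersecting its parts with $Z$. The next lemma restores the sizes.

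**LEMMA 2.2.** *Let $Z\subseteq X\subset\mathbb R^d$ with $|X|=n=pm$ and $m>|Z|$, and let $g:2^Z\to\{0,1,2,3,4\}$. There is a nonnegative integer cost $f$ with the following properties.*

(a) *If $|S|=m$, then $f(S)=g(S\cap Z)$. The other values of $f$ do not depend on $g$.*

(b) *The optimal $p$-partitions of $X$ are the partitions into sets of size $m$ whose trace is a $g$-optimal $p$-split of $Z$.*

(c) *Suppose that, for $2\le j\le k$, every $Y\subseteq X$ of size $jm$ has a separable (nested) partition into sets of size $m$ whose trace is a $g$-optimal $j$-split of $Y\cap Z$. Then $f$ is $k$-separable ($k$-nested).*

*Proof.* Order $X$ by a linear function that is injective on $X$. Let $\rho(x)\in\{1,\dots,n\}$ be the rank of $x$, and put $\rho(S)=\sum_{x\in S}\rho(x)\le n^2$. Define $f$ by (a) when $|S|=m$, and otherwise by

$$f(S)=5(|S|-m)\rho(S)+10n^2\,\bigl||S|-m\bigr|. \tag{4}$$

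The values (4) are at least $5n^2>4p$, so an optimal $p$-partition has only parts of size $m$. Since $m>|Z|$, every $p$-split of $Z$ is the trace of such a partition. This proves (b).

For (c), take an optimal shape-partition of a subset of $X$ into at most $k$ parts. Suppose that two parts satisfy $|A|>|B|$, and that $\rho(x)>\rho(y)$ for some $x\in A$, $y\in B$. Interchanging $x$ and $y$ changes the terms involving $\rho$ by

$$5(|A|-|B|)(\rho(y)-\rho(x))\le-5.$$

At most one of $A,B$ has size $m$, so the terms involving $g$ change by at most 4. This contradicts optimality. Hence the union of the parts of one size is separable from the union of the parts of any other size.

It remains to treat each size by itself. The parts of a size other than $m$ can be rearranged into successive blocks of the order without changing the cost. If there are at least two parts of size $m$, we rearrange them by the hypothesis of (c), which does not increase the cost. □

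We next describe the kind of set family in which an optimum can be hidden.

**LEMMA 2.3.** *Let $\mathcal G$ be a family of nonempty subsets of a nonempty finite point set $Z$, called good sets. Assume that*

(G1) *the complement of every good set has a separable 2-split into good sets;*

(G2) *the complement of a good set is never good.*

*Define*

$$g(S)=\begin{cases}0&\text{if } S=\emptyset,\\ 1&\text{if $S$ is good},\\ 3&\text{if $Z\setminus S$ is good},\\ 4&\text{if } S=Z,\\ 2&\text{otherwise.}\end{cases} \tag{5}$$

*Then every $Y\subseteq Z$ has a separable $g$-optimal 2-split. If $\mathcal G\ne\emptyset$ and $p\ge3$, every $g$-optimal $p$-split of $Z$ consists of three good sets and $p-3$ empty sets.*

*Proof.* By (G1) the set $Z$ is not good. Together with (G2), this shows that the cases in (5) are exclusive.

A split into two nonempty sets costs at least 2. So if $g(Y)\le2$, the split $(Y,\emptyset)$ is optimal. If $g(Y)=3$, then (G1) gives a separable split of cost 2, which is optimal. Finally, every 2-split of $Z$ costs exactly 4, so $(Z,\emptyset)$ is optimal.

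A $p$-split of $Z$ with at most two nonempty sets costs 4, and one with at least four costs at least 4. One with exactly three costs at least 3, with equality only if all three are good. By (G1), equality is attained. □

We now construct such a family. Fix $d\ge4$, let $L\ge2$ be an integer, and put

$$r=d-3,\qquad M=2^L,\qquad \gamma=\frac{5^{-L}}8,\qquad \delta=\frac{\gamma}{5M}=\frac1{40\cdot10^L}.$$

Write the points of $\mathbb R^{d-1}$ as $(z,a_0,a_1,y)$ with $y\in\mathbb R^{r-1}$, and choose affinely independent points $y_1,\dots,y_r\in\mathbb R^{r-1}$. Let $Z$ consist of the points for which $z,a_0,a_1$ are multiples of $\delta$ in $[-2L,2L]$ and $y\in\{y_1,\dots,y_r\}$. For $d=4$ this is a cubic grid. In general,

$$|Z|=r\,(160L\cdot10^L+1)^3. \tag{6}$$

A *secret* $\sigma$ is an array of numbers $\sigma(b,t,c)\in\{1,\dots,M\}$, where $b\in\{0,1\}$, $1\le t\le L$, and $1\le c\le r$. Let $\sigma_{b,t}(y)$ be the affine function with value $\sigma(b,t,c)$ at $y_c$.

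A *word* is a sequence $\alpha$ of at most $L$ letters $\pm1$. Its length is $|\alpha|$, and $\alpha[t]$ is its prefix of length $t$. Put

$$\ell_\alpha(z)=\sum_{i=1}^{|\alpha|}\alpha_i5^{-i}(i-z).$$

The slope of $\ell_\alpha$ has absolute value at most $1/4$, and $|\ell_\alpha(0)|\le5/16$. For $|\alpha|=t\ge1$ and $b\in\{0,1\}$, define

$$h^b_\alpha=a_b-\ell_{\alpha[t-1]}\bigl((-1)^bz\bigr)-\delta\,\sigma_{b,t}(y). \tag{7}$$

Let $G^b_\alpha$ be the subset of $Z$ on which $h^b_\alpha>0$ if $\alpha_t=1$, and the subset on which $h^b_\alpha\le0$ if $\alpha_t=-1$. Changing the last letter of $\alpha$ replaces $G^b_\alpha$ by its complement, and the two sets are separable.

A *history* is a triple $(b,\alpha,\beta)$ with $b\in\{0,1\}$, $|\alpha|=L$, and $1\le|\beta|\le L$. There are fewer than $4^{L+1}$ histories. With $\tau=L+|\beta|$, a history determines the sequence

$$(G_1,\dots,G_\tau)=\bigl(G^b_{\alpha[1]},\dots,G^b_{\alpha[L]},\,G^{1-b}_{\beta[1]},\dots,G^{1-b}_{\beta}\bigr).$$

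Starting from an arbitrary $S_0\subseteq Z$, put

$$S_t=G_t\setminus S_{t-1}\qquad(1\le t\le\tau). \tag{8}$$

The family $\mathcal G_\sigma$ of good sets consists of all sets $S_\tau$ obtained in this way.

The two kinds of hyperplanes, $b=0$ and $b=1$, are used in alternating rounds of $L$ steps. The next lemma shows that a round does not erase the secret numbers used in steps $2,\dots,L$ of the round before it.

We shall need one estimate. Let $u_k,\dots,u_L$ be integers with $u_k\ne0$ and $|u_i|\le|u_k|$ for all $i$. Then

$$\sum_{i=k}^Lu_i5^{-i}(i-z)=\lambda(\zeta-z),\quad\text{where}\quad \lambda u_k>0,\quad|\lambda|\ge\tfrac34\,5^{-k},\quad|\zeta-k|\le\tfrac5{12}. \tag{9}$$

Indeed, $\lambda=\sum u_i5^{-i}$ differs from $u_k5^{-k}$ by at most $\frac14|u_k|5^{-k}$, while $\lambda(\zeta-k)=\sum u_i5^{-i}(i-k)$ has absolute value at most $\frac5{16}|u_k|5^{-k}$.

**LEMMA 2.4.** *Fix a history $(b,\alpha,\beta)$. Every set $S_\tau$ obtained from it satisfies $\emptyset\ne S_\tau\subsetneq G_\tau$. Moreover, the history and the set $S_\tau$ determine $\sigma(b,s,c)$ for all $2\le s\le L$ and $1\le c\le r$.*

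*Proof.* Fix such $s$ and $c$, and extend $\beta$ to a word $\beta'$ of length $L$. By (9), for $1\le t\le L$ we can write

$$\ell_\alpha(z)-\ell_{\alpha[t-1]}(z)=\lambda_t(\zeta_t-z),\qquad \ell_{\beta'}(z)-\ell_{\beta'[t-1]}(z)=\lambda'_t(\zeta'_t-z).$$

Here $\zeta_t,\zeta'_t\ge7/12$, and successive numbers $\zeta_t$ increase by at least $1/6$. Let $w$ be the point with

$$(-1)^bz=\zeta_s,\qquad a_b=\ell_\alpha(\zeta_s),\qquad a_{1-b}=\ell_{\beta'}(-\zeta_s),\qquad y=y_c.$$

Write $\bar h$ for the function (7) with its last term omitted. Then

$$\bar h^b_{\alpha[t]}(w)=\lambda_t(\zeta_t-\zeta_s),\qquad \bar h^{1-b}_{\beta[t]}(w)=\lambda'_t(\zeta'_t+\zeta_s). \tag{10}$$

The first value is zero for $t=s$. It has the sign of $\alpha_t$ for $t>s$ and the opposite sign for $t<s$. The second value has the sign of $\beta_t$. Every nonzero value in (10) has absolute value at least $\frac34\,5^{-L}\cdot\frac16=\gamma$.

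Round the first three coordinates of $w$ to nearest multiples of $\delta$, and then increase $a_b$ by $v\delta$ for $v=0,1,\dots,M+1$. Let $W$ be the set of the resulting $M+2$ points. It does not depend on $\sigma$. At $w$ we have $|z|\le L+\frac12$ and $|a_0|,|a_1|\le L$, so $W\subseteq Z$. For $x\in W$ and each function $h$ in (7),

$$|h(x)-\bar h(w)|\le\tfrac58\delta+(M+1)\delta+M\delta<\gamma.$$

Consequently,

$$W\cap G_{s-1}=\emptyset,\qquad W\subseteq G_t\quad(s<t\le\tau). \tag{11}$$

At the point of $W$ with index $v$, the function $h^b_{\alpha[s]}$ equals $\delta(v+\eta-\sigma(b,s,c))$, where $|\eta|\le5/8$ and $\eta$ depends on neither $v$ nor $\sigma$. It is therefore nonpositive at exactly $\sigma(b,s,c)$ points of $W$ if $\eta>0$, and at exactly $\sigma(b,s,c)+1$ points if $\eta\le0$. So $W\cap G_s$ is a nonempty proper subset of $W$, and it determines $\sigma(b,s,c)$.

By (8) and (11), $W\cap S_{s-1}=\emptyset$, hence $W\cap S_s=W\cap G_s$. Each later step takes the complement within $W$. Thus $W\cap S_\tau$ equals $W\cap G_s$ if $\tau-s$ is even and $W\setminus G_s$ if it is odd. Since $s<\tau$, we also have $W\subseteq G_\tau$. Both assertions follow. □

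**LEMMA 2.5.** *For every secret $\sigma$, the family $\mathcal G_\sigma$ satisfies the hypotheses of Lemma 2.3.*

*Proof.* Good sets are nonempty by Lemma 2.4.

Let $S$ be good with history $(b,\alpha,\beta)$. If $|\beta|<L$, append $1$ or $-1$ to $\beta$. If $|\beta|=L$, use the two histories $(1-b,\beta,(\pm1))$ with starting set $S_L$. In either case we obtain good sets $G\setminus S$ and $G'\setminus S$, where $G$ and $G'$ are complementary and separable. This proves (G1).

Suppose that $S$ and $Z\setminus S$ are both good. Let $G=G^b_\alpha$ and $G'=G^{b'}_{\alpha'}$ now denote the last sets of their respective sequences. Then $G\cup G'=Z$.

A point of $Z$ with $z=0$, and with $a_b$ equal to the negative of the last letter of $\alpha$, lies outside $G$. The analogous statement holds for $G'$. If $b\ne b'$, or if the two last letters agree, we obtain a point outside both sets. So we may assume that $b=b'$, $\alpha=(\mu,1)$, and $\alpha'=(\nu,-1)$ for some words $\mu,\nu$ of length less than $L$.

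If $\mu=\nu$, then $G'=Z\setminus G$. This forces $S=G$, contrary to Lemma 2.4.

If $\mu\ne\nu$, then $\ell_\mu-\ell_\nu$ has the form (9) with $1\le k<L$. Indeed, its first nonzero coefficient is $\pm2$, unless one word is a prefix of the other, in which case all coefficients lie in $\{0,\pm1\}$. Hence for some $z_0\in\{0,L\}$,

$$\ell_\mu(z_0)-\ell_\nu(z_0)\ge\tfrac34\,5^{-L}\cdot\tfrac7{12}>2\gamma.$$

Choose a point of $Z$ with $(-1)^bz=z_0$ and $\ell_\nu(z_0)+\gamma\le a_b\le\ell_\nu(z_0)+2\gamma$. Since $M\delta<\gamma$, this point has $h^b_\alpha<0<h^b_{\alpha'}$. It lies outside $G\cup G'$, a contradiction. This proves (G2). □

We can now prove the lower bound. An algorithm knows $X$, may ask for the value of $f$ on any subset, and is charged only for these evaluations.

**THEOREM 2.6.** *Fix $d\ge4$ and $p\ge3$. For every sufficiently large multiple $n$ of $p$, there are a set $X$ of $n$ points in $\mathbb R^d$ and a family of 2-separable nonnegative integer costs on $X$ with the following property. Every algorithm, even a randomized one, that makes at most*

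$$q=n^{(d-3)(\log_2n)/100}$$

*evaluations finds an optimal $p$-partition with probability less than $1/2$ for some cost in the family. Also, no list of at most $q$ partitions contains an optimal $p$-partition for every cost in the family. Both statements remain true if all part-sizes are prescribed to be $n/p$.*

*Proof.* Put $m=n/p$, and take the largest $L$ for which $|Z|<m$. Place $Z$ in the hyperplane $x_d=0$, and let

$$X=Z\cup N,\qquad N=\{(0,\dots,0,j):1\le j\le n-|Z|\}.$$

Let $f_\sigma$ be the cost obtained from $\mathcal G_\sigma$ by (5) and Lemma 2.2.

We first check that $f_\sigma$ is 2-separable. Let $Y\subseteq X$ have size $2m$. By Lemmas 2.3 and 2.5, $Y\cap Z$ has a separable $g$-optimal split $(A,B)$. Take an affine function $h$ on $\mathbb R^{d-1}$ that is positive on $A$ and negative on $B$. By perturbing $h$, and by exchanging $A,B$ and negating $h$ if necessary, we may assume $h(0)>0$. For a suitable $\kappa>0$, the function $h-\kappa x_d$ is positive on the lowest $m-|A|$ points of $Y\cap N$ and negative on the others. It divides $Y$ into two separable sets of size $m$ with trace $(A,B)$. So Lemma 2.2(c) applies.

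Now choose $\sigma$ uniformly at random. By Lemma 2.4 and a union bound over histories, every fixed $S\subseteq Z$ satisfies

$$\Pr[S\in\mathcal G_\sigma]\le\varepsilon:=4^{L+1}\,2^{-rL(L-1)}. \tag{12}$$

By (6) and the maximality of $L$, we have $\log_2n\le(3\log_210+o(1))L$. Since $(3\log_210)^2<100$, it follows that $(2q+1)\varepsilon\to0$.

Fix $x_0\in Z$. For a partition $\pi$, let $C(\pi)$ be the intersection of $Z$ with the part containing $x_0$. By Lemmas 2.2(b) and 2.3, $\pi$ can be optimal for $f_\sigma$ only if $C(\pi)$ is good. So a fixed list of at most $q$ partitions contains an optimum with probability at most $q\varepsilon<1$.

Next, let $f_0$ be the cost obtained in the same way from the empty family. By (5) and Lemma 2.2(a), $f_\sigma(S)=f_0(S)$ unless $S\cap Z$ or $Z\setminus S$ is good. Run a deterministic algorithm on $f_0$, stopping it with an arbitrary output if it asks for more than $q$ evaluations. Let $\pi$ be its output. Consider $C(\pi)$ together with the sets $S\cap Z$ and $Z\setminus S$ for all evaluated $S$. These are at most $2q+1$ sets, and they do not depend on $\sigma$. If none is good, the run on $f_\sigma$ is the same and $\pi$ is not optimal.

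By (12), the probability of success is thus at most $(2q+1)\varepsilon<1/2$. Averaging over random choices gives the same bound for a randomized algorithm, and so the bound holds for at least one $\sigma$. The last assertion follows because all optimal $p$-partitions have parts of size $m$. □

Separability survives small perturbations, so $X$ may be taken in general position. The optimal cost in this example is 3 and every other $p$-partition costs at least 4, so the bound also applies to approximation within any factor less than $4/3$. Combining Theorems 2.1 and 2.6 gives the following.

**COROLLARY 2.7.** *Fix $d\ge4$ and $p\ge3$, and let $n$ tend to infinity through multiples of $p$. The worst-case number of evaluations needed to find an optimal $p$-partition for a 2-separable cost is $n^{\Theta(d\log n)}$, where the implied constants depend only on $p$.*

## 3. Applications to nested partitions.

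We now apply Lemma 2.2 to the question of Boros and Hwang. Our planar sets consist of *neutral* points and disjoint *sites*. A site consists of one *anchor*, $t$ *tokens*, and one *probe*. For disjoint sets $A$ and $B$, write $A\to B$ if some site has its probe in $B$ and has its anchor and at least one of its tokens in $A$. Say that $A$ and $B$ *conflict* if $A\to B$ and $B\to A$.

**LEMMA 3.1.** *For any $t\ge1$, any positive numbers of sites and neutral points can be placed in general position in the plane so that the following holds. If $A$ and $B$ are disjoint subsets and $A$ contains a neutral point, then $B$ penetrates $A$ if and only if $A\to B$.*

*Proof.* Start with one token per site. Put all points except the probes on a circle, with each anchor next to its token. Put each probe at the midpoint of the edge joining its anchor and token. A probe then lies outside the convex hull of the other points as soon as its anchor or its token is deleted.

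This remains true if we move the probes slightly into the polygon. After that move, each probe is interior to every triangle formed by its anchor, its token, and a neutral point.

Replace each token by $t$ sufficiently close points of the circle, and perturb the probes into general position. Each probe is still interior to all these triangles, which proves the "if" part. It is still outside the convex hull of the other points once its anchor, or all its tokens, are deleted. The points on the circle are extreme points of the whole set. These two facts prove the "only if" part. □

Let $Z$ be the union of the sites, and let $\mathcal A$ be a family of nonempty subsets of $Z$. A *tiling* is a partition of $Z$ into members of $\mathcal A$.

**LEMMA 3.2.** *Suppose that tilings exist and that each has exactly $p$ members. Suppose also that, for $2\le j\le k$, the union of any $j$ members of a tiling can be partitioned into $j$ members of $\mathcal A$, no two of which conflict. Then there are a planar set $X\supseteq Z$ in general position and a $k$-nested nonnegative integer cost on $X$ such that the trace of every optimal $p$-partition is a tiling. Two parts of such a partition cross if and only if their traces conflict.*

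*Proof.* Call a set *tileable* if it is a disjoint union of zero or more members of $\mathcal A$. Put $g(S)=0$ if $S=\emptyset$, or $S\in\mathcal A$, or $S$ is tileable while $Z\setminus S$ is not. Put $g(S)=1$ otherwise.

Suppose that a split of $Y\subseteq Z$ has cost 0 and that $Z\setminus Y$ is tileable. All sets of the split are tileable, so their complements in $Z$ are tileable too. Hence the nonempty ones belong to $\mathcal A$, and they are members of a common tiling. Taking $Y=Z$, we see that the $g$-optimal $p$-splits of $Z$ are the tilings.

We claim that for $2\le j\le k$ every $Y\subseteq Z$ has a $g$-optimal $j$-split without conflicts. The split $(Y,\emptyset,\dots,\emptyset)$ will do, unless $g(Y)=1$ and some $j$-split costs 0. In that case $Y$ is tileable, and $g(Y)=1$ implies that $Z\setminus Y$ is tileable. The nonempty sets of the split are then members of a tiling, and the hypothesis removes their conflicts at cost 0.

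Put $m=|Z|+1$, and let $X$ be given by Lemma 3.1 with $pm-|Z|$ neutral points. Every set of size $m$ contains a neutral point, so two disjoint sets of size $m$ cross exactly when their traces conflict. Every $j$-split of $Y\cap Z$, where $Y\subseteq X$ has size $jm$, extends to a partition of $Y$ into sets of size $m$. The result now follows from Lemma 2.2. □

**THEOREM 3.3.** *For every $p\ge3$ there are a planar set in general position and a $(p-1)$-nested cost on it for which no optimal $p$-partition is nested.*

*Proof.* Take $2p$ sites $U_i,V_i$ with one token each, the indices being read modulo $p$. Let $A_i$ consist of the anchor of $U_i$, the probes of $U_{i-1}$ and $V_i$, and the anchor and token of $V_{i-1}$. Let $P$ consist of the tokens of $U_1,\dots,U_p$. Let $\mathcal A$ consist of the sets $A_i$ and $A_i\cup P$.

A tiling consists of $A_1,\dots,A_p$, with $P$ attached to exactly one of them. Name its members by their indices. Then $i+1\to i$ for all $i$, and $i\to i+1$ when $i$ holds $P$. There are no other relations. Since $p\ge3$, there is exactly one conflict, between the holder of $P$ and its successor.

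Consider a proper subset $I$ of the indices. If none of them holds $P$, there is no conflict within $I$. Otherwise, pass $P$ to some $i\in I$ with $i+1\notin I$, which removes the conflict from $I$. Lemma 3.2 applies with $k=p-1$. □

One may prefer to read the question of [4] as concerning a single cost defined on all finite point sets, with no sizes prescribed. The same example settles that reading.

**COROLLARY 3.4.** *For every $p\ge3$ there is a $\{0,1\}$-valued cost on the finite subsets of the plane with the following properties. For $k<p$, every finite set of at least $k$ points has a nested optimal $k$-partition. Some set of $7p$ points has no nested optimal $p$-partition.*

*Proof.* Use the sites above and $p$ neutral points, and add one neutral point to each $A_i$, so that $|A_i|=6$. Give cost 0 to all singletons and to the sets $A_i$ and $A_i\cup P$. Give cost 1 to every other set.

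A singleton crosses nothing. So a partition with $k-1$ singletons is nested, and it costs at most 1. A $k$-partition of cost 0 can be made nested by passing $P$ as before. This proves the first property.

Among $p$ disjoint sets of cost 0, at most one contains $P$. If one of them is a singleton, they cover at most $7p-5$ points. Hence the optimal $p$-partitions of our $7p$ points consist of the sets $A_i$ with $P$ attached to one of them, and none of these is nested. □

In these examples only one pair of parts crosses. Our last result determines how many pairs can be forced to cross.

**THEOREM 3.5.** *Let $p\ge3$.*

(a) *For a 2-nested cost in any dimension and any shape with $p$ parts, some optimal shape-partition has at least $\lfloor p/2\rfloor$ noncrossing pairs of parts. The same holds for $p$-partitions.*

(b) *There are a planar set in general position and a 2-nested cost on it such that, in every optimal $p$-partition, each part crosses all the other parts with at most one exception. In particular, at most $\lfloor p/2\rfloor$ pairs do not cross.*

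*Proof.* For (a), take an optimal partition and form $\lfloor p/2\rfloor$ disjoint pairs of parts. Replace each pair by a nested optimal partition of its union with the same sizes.

For (b), we use sites with $p-1$ tokens. A *row* is a pair of sites, and its two probes are *twins*. Divide the tokens of each row into $p-1$ *locks*, each containing one token from each of the two sites. For each $i\in\{1,\dots,p\}$ take $1+2p(p-1)$ rows, and say that these rows and their points have *owner* $i$. A set *misses* a row if it contains none of its tokens.

Let $\mathcal A$ consist of the sets $A$ that satisfy the following for some $i$, called the type of $A$.

1. The anchors in $A$ are exactly those of owner $i$.
2. In every row that $A$ does not miss, its tokens form exactly one lock.
3. $A$ misses exactly one row of owner $i$, called its *free row*, and exactly $2p$ rows of each other owner.
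4. $A$ contains exactly two probes of each owner other than $i$.
5. $A$ has at most one *opening*. Here $A$ has an opening at $i$ if it does not contain both probes of its free row. It has an opening at $j\ne i$ if its two probes of owner $j$ are twins.

By condition 1, a tiling consists of sets $A_1,\dots,A_p$, one of each type. By condition 2, each row is missed by exactly one of them.

Tilings exist. For each owner $i$, decide which set misses each row in accordance with condition 3, and give one lock of that row to each of the other sets. Give every $A_j$ with $j\ne i$ two probes of owner $i$, taking these $2(p-1)$ probes from distinct rows other than the free row of $A_i$. Give the remaining probes of owner $i$ to $A_i$. No set then has an opening.

Consider any tiling, and suppose that $A_j\to A_i$ fails. Since $A_j$ has all anchors of owner $j$, the two probes of owner $j$ in $A_i$ must both belong to the free row of $A_j$. Hence both $A_i$ and $A_j$ have an opening at $j$. Each of these openings determines the pair $\{i,j\}$. The opening of $A_i$ names $j$, and the opening of $A_j$ identifies $A_i$ as the holder of the probes of its free row. By condition 5, each member of the tiling therefore conflicts with all the others, with at most one exception.

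It remains to verify the hypothesis of Lemma 3.2 for $k=2$. Fix two members $A_i,A_j$ of a tiling. If each misses a row, they can *trade* these two rows: each hands over its lock of the row missed by the other. Call a row of owner $i$ or $j$ *available* if both its probes lie in $A_i\cup A_j$. The other sets hold only $2(p-2)$ probes of each of these two owners. So among any $2p$ rows of owner $i$, or of owner $j$, at least four are available. We rearrange $A_i$ and $A_j$ one owner at a time.

*Owner $j$.* Choose an available row of this owner missed by $A_i$, and trade it for the free row of $A_j$. Give its two probes to $A_i$. Give all other probes of owner $j$ in $A_i\cup A_j$ to $A_j$.

*Owner $i$.* Choose three available rows of this owner missed by $A_j$. Trade the first for the free row of $A_i$. Give $A_j$ one probe from each of the other two. Give all other probes of owner $i$ in $A_i\cup A_j$ to $A_i$.

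*Any other owner.* Divide the four probes of this owner in $A_i\cup A_j$ into two pairs, neither of which is a pair of twins. Give one pair to each set.

Conditions 1–4 are preserved. Each of the new sets has exactly one opening, namely at $j$, so both belong to $\mathcal A$. The probes of owner $j$ in $A_i$ are now those of the free row of $A_j$. Hence $A_j\to A_i$ fails, and the two sets do not conflict. Lemma 3.2 completes the proof. □

Penetration is defined by relative interiors, so the examples of Theorems 3.3 and 3.5 remain valid in every dimension $d\ge2$. Their optimal partitions have parts of equal size, so they apply to shape-partitions as well.

## 4. Some concluding remarks.

The two-part principle of Boros and Hwang assumes that all optimal 2-partitions have the desired property. We have measured what remains for costs of the form (1) when only one of them is known to have it. For nestedness, the number of noncrossing pairs that can be guaranteed is just what one gets by repairing disjoint pairs of parts. For separability, with $p\ge3$ and $d\ge4$ fixed, a polynomial search is replaced by one of size $n^{\Theta(\log n)}$. Three questions remain.

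(i) What is the analogue of Corollary 2.7 for $d=2$ and $d=3$? When $d=4$, our family $\mathcal G_\sigma$ lies in $\mathbb R^3$, and the fourth coordinate serves only to adjust the sizes of the parts.

(ii) The exponent in Theorem 2.1 is $O(dp^2\log n)$, whereas the exponent in Theorem 2.6 does not grow with $p$. What is the correct dependence on $p$?

(iii) How many noncrossing pairs of parts does a 2-separable cost guarantee in the plane? Theorem 3.5(a) gives $\lfloor p/2\rfloor$, but we have shown this to be tight only for 2-nested costs.

## REFERENCES

[1] N. Alon and S. Onn, *Separable partitions*, Discrete Appl. Math., 91 (1999), pp. 39–51.

[2] E. R. Barnes, A. J. Hoffman, and U. G. Rothblum, *Optimal partitions having disjoint convex and conic hulls*, Math. Programming, 54 (1992), pp. 69–86.

[3] E. Boros and P. L. Hammer, *On clustering problems with connected optima in Euclidean spaces*, Discrete Math., 75 (1989), pp. 81–88.

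[4] E. Boros and F. K. Hwang, *Optimality of nested partitions and its application to cluster analysis*, SIAM J. Optim., 6 (1996), pp. 1153–1162.

[5] G. J. Chang, F. L. Chen, L. L. Huang, F. K. Hwang, S. T. Nuan, U. G. Rothblum, I. F. Sun, J. W. Wang, and H. G. Yeh, *Sortabilities of partition properties*, J. Comb. Optim., 2 (1999), pp. 413–427.

[6] H. Chang and J. Guo, *Strongly 2-shape-sortability of vector partitions*, J. Comb. Optim., 11 (2006), doi:10.1007/s10878-006-8209-3.

[7] E. F. Harding, *The number of partitions of a set of N points in k dimensions induced by hyperplanes*, Proc. Edinburgh Math. Soc., 15 (1967), pp. 285–289.

[8] F. K. Hwang, J. S. Lee, Y. C. Liu, and U. G. Rothblum, *Sortability of vector partitions*, Discrete Math., 263 (2003), pp. 129–142.

[9] F. K. Hwang and U. G. Rothblum, *Partitions: Optimality and Clustering, Vol. I: Single-Parameter*, World Scientific, Singapore, 2012.

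[10] F. K. Hwang, S. Onn, and U. G. Rothblum, *A polynomial time algorithm for shaped partition problems*, SIAM J. Optim., 10 (1999), pp. 70–81.

[11] F. K. Hwang, U. G. Rothblum, and H.-B. Chen, *Partitions: Optimality and Clustering, Vol. II: Multi-Parameter*, World Scientific, Singapore, 2013.

[12] F. K. Hwang, U. G. Rothblum, and Y. C. Yao, *Localizing combinatorial properties of partitions*, Discrete Math., 160 (1996), pp. 1–23.
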